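\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Tree Boosting Without the Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard efficient estimators of causal effects call for regressions that converge faster than $n^{-1/4}$. Lassoed tree boosting obtains such a guarantee for functions of bounded sectional variation by refitting the weights of a boosted ensemble. We prove that the refit can be dropped. With learning rate $0.05$ and early stopping, least-squares boosting converges at rate $n^{-3/11}$ up to logarithms, in any fixed dimension and for every covariate distribution, using fewer than $n$ trees. The same fit gives efficient plug-in estimates of the average treatment effect and other linear functionals, with no propensity model, debiasing step or sample splitting. The results hold for optimal trees with a ridge penalty on the leaves. They also hold for Friedman's unmodified greedy stump algorithm, run on polylogarithmically many rank features. The proofs rest on a general bound on the length of a boosting path that remains valid far below the noise level.
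\end{abstract}

\section{Introduction}

Gradient boosting \cite{friedman,xgboost} builds a regression estimate by repeatedly fitting a small tree to the current residuals and adding a fraction of that tree to the fit. A tree is never revisited once it has been added. This makes the method cheap to run. It also makes it hard to analyze, because the output does not minimize any fixed criterion.

The lack of theory matters most in causal inference. The usual justification for doubly robust confidence intervals asks that the outcome and propensity regressions each have L2 error $o_P(n^{-1/4})$ \cite{dml}. Boosted trees are a common choice for both.

The highly adaptive lasso (HAL) \cite{hal} meets this requirement in any fixed dimension when the truth is cadlag with bounded sectional variation. Its rate is $n^{-1/3}$ up to logarithms \cite{bibaut,fgs}. Schuler, Li and van der Laan \cite{ltb} carried this guarantee over to boosting by running a lasso over the fitted trees. In their analysis the stopping rule asymptotically never fires, so the rate comes from the lasso on a complete basis. In their experiments the lasso step made almost no difference, and they closed with two questions. Does boosting converge quickly in this class by itself, so that the lasso is unnecessary? And can a boosted ensemble share the ability of HAL \cite{undersmooth} to serve as an efficient plug-in estimator?

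To our knowledge both questions have remained open. Ki and Guntuboyina \cite{ki} prove a near-minimax rate for constrained least squares over the class that XGBoost searches, and leave the algorithm itself as an open problem. Balkus and Hejazi \cite{balkus} speed up HAL but keep the lasso. Rates and limit theorems are available for boosting with linear smoothers \cite{by} and for variants that average their trees \cite{fth}. Results for greedy boosting give consistency or slower rates \cite{buhlmann,zy}, require a sparse linear model \cite{luo}, or assume that the L1 norm of the coefficients stays bounded \cite{su}. Even for greedy algorithms that revise earlier coefficients, the general theory of \cite{bcdd} gives only $(\log n/n)^{1/4}$.

Here we answer both questions positively for squared-error loss. Boosting with a small fixed learning rate converges polynomially faster than $n^{-1/4}$, with no assumption on the covariate distribution (Theorem \ref{thm:rate}). The same fit is an efficient plug-in estimator (Theorem \ref{thm:plugin}). No coefficient is ever refit, rescaled or constrained. We need the leaf values to be stable and each tree to have nearly the best available gain. A simple transformation of the covariates makes ordinary greedy stumps satisfy both conditions while still learning interactions of every order (Proposition \ref{prop:classes}).

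The main difficulty is that nothing in the algorithm bounds the variation norm of the fit. We show that it nevertheless grows slowly (Theorem \ref{thm:path}). In the noiseless case the relevant exponent is known from work on matching pursuit \cite{dt,kt,sil,nt,ks}. Our contribution is to show that it survives in noisy data, long after the residual correlations have fallen below the level $n^{-1/2}$ produced by noise alone. The faster rate and the efficiency both come from that late part of the run.

\section{Notation and Preliminaries}

We observe $n$ IID copies of $(X,Y)\sim P$ with $X\in[0,1]^p$ and $|Y|\le1$. The law of $X$ is arbitrary. It may have atoms or lie on a lower-dimensional set. Let $f(X)=E[Y|X]$ and $\xi=Y-f(X)$. We write $Pg$ and $P_ng$ for population and sample means, holding $g$ fixed even when it depends on the data. We put $\|g\|^2=Pg^2$, $\ip{g}{h}=P_ngh$ and $\|g\|_n^2=\ip gg$.

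The letter $C$ denotes a constant that may change from line to line. It depends only on the fixed parameters in the statement at hand, and not otherwise on $n$ or $P$. We write $a\lesssim b$ for $a\le C(\log n)^Cb$.

\paragraph*{Sectional Variation}
A cadlag function $g$ on $[0,1]^p$ has finite sectional (Hardy--Krause) variation exactly when it is a mixture of step functions,
\begin{equation}\label{eq:rep}
g(x)=\int 1(c\le x)\,d\mu(c),
\end{equation}
for a finite signed measure $\mu$ on $[0,1]^p$ \cite{ad}. Inequalities between vectors are coordinatewise. The norm $\|g\|_v$ is the total variation of $\mu$, so it includes $|g(0)|$ and dominates $\sup|g|$. We write $\F(M)$ for the functions with $\|g\|_v\le M$. A \emph{box} is a set $\{x\in[0,1]^p:a\le x<b\}$ with $a,b\in\mathbb R^p$. Its indicator lies in $\F(2^p)$.

\paragraph*{Trees and Gains}
We identify a tree with its partition $T$ into leaves $E$. Given residuals $r$ and a leaf penalty $\rho\ge0$, the leaf values and the \emph{gain} are
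\begin{equation}\label{eq:gain}
v_E=\frac{\ip r{1_E}}{P_n1_E+\rho},\qquad
G(r,T)=\sum_{E\in T}\frac{\ip r{1_E}^2}{P_n1_E+\rho}.
\end{equation}
For $\rho=0$ this is the least-squares tree of \cite{friedman}. For $\rho>0$ it is the XGBoost tree \cite{xgboost} with ridge parameter $n\rho$. A \emph{stump} is a tree with at most one split.

\section{Plain Tree Boosting}\label{sec:alg}

Fix a learning rate $\epsilon\in(0,1]$ and a leaf penalty $\rho\ge0$. Given a class $\T$ of trees and a threshold $\lambda>0$, start from $f_0=0$ and repeat the following for $k=0,1,\dots$
\begin{enumerate}
\item Compute the residuals $r_k=Y-f_k(X)$ and grow a tree $T_k\in\T$ on them.
\item If $G(r_k,T_k)\le\lambda^2$, set $K=k$ and return $f_K$.
\item Otherwise put $f_{k+1}=f_k+\epsilon h_k$, where $h_k=\sum_{E\in T_k}v_E1_E$ has the leaf values \eqref{eq:gain}.
\end{enumerate}
The class $\T$ may depend on the data, but it is the same in every iteration. We use four conditions, involving fixed constants $L\ge1$ and $\theta\in(0,1]$.
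\begin{itemize}
\item[(A1)] \emph{Trees are small.} Each $T\in\T$ can be refined into at most $L$ disjoint boxes.
\item[(A2)] \emph{Trees generate step functions.} Each function $1(c\le x)$ agrees at the training points with a linear combination of indicators of leaves of trees in $\T$, whose coefficients have L1 norm at most $L(\log n)^L$.
\item[(A3)] \emph{Leaf values are stable.} Each leaf $E$ of each $T\in\T$ has $P_n1_E+\rho\ge1/L$.
\item[(A4)] \emph{The search is accurate.} In each iteration $G(r_k,T_k)\ge\theta\max_{T\in\T}G(r_k,T)$.
\end{itemize}

Greedy splitting is exact for stumps, but stumps on the raw covariates produce only additive fits. To get around this we give them different inputs. Let $R_j(x)=\#\{i:X_{ij}\le x_j\}$ and $\ell=\lceil\log_2(n+1)\rceil$. For $s\in\{0,\dots,\ell\}^{p-1}$ define the \emph{rank feature}
\[
z_s(x)=\sum_{j=1}^{p-1}2^{\ell(p-j)}\big\lfloor R_j(x)/2^{s_j}\big\rfloor+R_p(x).
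\]
It bins the first $p-1$ ranks and then sorts the observations lexicographically. The decomposition behind range trees \cite{bentley} shows that, on the training data, every function in $\F(M)$ is an \emph{additive} function of these $(\ell+1)^{p-1}$ features with total variation $\lesssim M$.

We can also do without the leaf penalty. Append to each observation an independent uniform covariate $X_0$ and divide $[0,1]$ into thirds $I_0,I_1,I_2$, closed on the left and indexed modulo 3. For $a\in\{0,1,2\}$, the \emph{padded feature} $z_{s,a}(x_0,x)$ equals $z_s(x)$ if $x_0\in I_a$, equals $-1$ if $x_0\in I_{a+1}$, and equals $2^{\ell p}$ if $x_0\in I_{a+2}$. Any split on it leaves about a third of the sample or more on each side.

\begin{proposition}\label{prop:classes}
Conditions (A1)--(A4) hold with $\theta=1$ and a constant $L$ in each of the following cases.
\begin{itemize}
\item[(a)] $\rho>0$ and $T_k$ has the largest gain among trees of depth at most $D$ on the original covariates, for a fixed $D\ge p$.
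\item[(b)] $\rho>0$ and $T_k$ is the greedy stump on the rank features.
\item[(c)] $\rho=0$ and $T_k$ is the greedy stump on the padded features, provided each $I_a$ contains at least $n/4$ observations. This proviso fails with probability at most $3e^{-n/72}$.
\end{itemize}
\end{proposition}

Case (b) is XGBoost's exact greedy algorithm at depth one, and case (c) is Friedman's original least-squares boosting with stumps. In both, the only addition is a preprocessing step that ignores the outcome. In case (c) the results below apply to the enlarged covariate $(X_0,X)$. Averaging the fit over $x_0$ gives a function of $x$ alone and, by Jensen's inequality, does not increase the L2 error.

\section{Convergence Rate}

The tuning parameters enter the rate through one number $q$, which we compare with a function $\varphi$:
\[
q=\sqrt\theta\,\Big(2-\frac{\epsilon}{1+\rho}\Big),\qquad
\varphi(\gamma)=\gamma\Big(\frac13+\Big(\frac34\Big)^{\gamma+1}\Big).
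\]
Note that $\varphi(2)=145/96\approx1.510$ and $\varphi(3)=499/256\approx1.949$.

\begin{theorem}[Boosting is faster than $n^{-1/4}$]\label{thm:rate}
Let $f\in\F(M)$. Fix $\gamma\in(2,3]$ with $\varphi(\gamma)<q$ and fix $t\in(1/2,3/4)$. Put
\[
\lambda=n^{-t},\qquad \beta=\max\Big\{\frac t{\gamma+1},\,3t-2\Big\}<\frac t3 .
\]
With probability at least $1-C/\log n$, every run that satisfies (A1)--(A4) has
\begin{gather}
\|f_K-f\|\lesssim n^{-(t-\beta)/2},\qquad \|f_K\|_v\lesssim n^\beta,\qquad K\lesssim n^{t+\beta},\label{eq:main}\\
\sup_{g\in\F(1)}|P_n\,g\,(Y-f_K)|\lesssim n^{-t}.\label{eq:score}
\end{gather}
In particular, the choice $t=2(\gamma+1)/(3\gamma+2)$ gives
\[
\|f_K-f\|\lesssim n^{-\gamma/(3\gamma+2)},\qquad\text{where}\quad\frac{\gamma}{3\gamma+2}>\frac14 .
\]
\end{theorem}

An admissible $\gamma$ exists whenever $q>145/96$. In the three cases of Proposition \ref{prop:classes}, every learning rate $\epsilon\le0.48$ therefore beats $n^{-1/4}$. The learning rate $0.05$ used in \cite{ltb} allows $\gamma=3$ and $t=8/11$, so that
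\[
\|f_K-f\|\lesssim n^{-3/11},\qquad\|f_K\|_v\lesssim n^{2/11},\qquad K\lesssim n^{10/11}.
\]
After one initial sort each stump costs $\lesssim n$ operations, so in cases (b) and (c) the whole fit costs $\lesssim n^{21/11}$. At this learning rate $\theta=0.6$ still gives $q>145/96$. Thus in case (a) any heuristic, including CART, beats $n^{-1/4}$ on runs where it always attains 60\% of the optimal gain.

The bounds \eqref{eq:main} use (A2) only for the step functions that make up $f$. If $f$ has no interactions of order above $D$, depth $D$ is enough in case (a). For additive $f$ this covers ridge-penalized greedy stumps on the raw covariates.

In the rest of this section we explain the two ingredients of the proof and then turn to tuning by validation. Complete proofs are in the appendix.

\subsection{A First Calculation}\label{sec:first}

We start with an informal calculation. Measure the progress of a run by its \emph{length} $b$, which begins near $\|f\|_v$ and increases by $\epsilon G(r_k,T_k)^{1/2}$ in iteration $k$. The length bounds the variation norm of $f-f_k$ up to a constant. Searching over $\F(b)$ costs about $(b/n)^{2/3}$ in squared error. If the signal left in the residuals has squared norm $b^{-\gamma}$, the total squared error is about
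\[
b^{-\gamma}+(b/n)^{2/3}.
\]
The minimum is of order $n^{-2\gamma/(3\gamma+2)}$. It is below $n^{-1/2}$ exactly when $\gamma>2$.

Now let $\Gamma^2$ be the best available gain. Without noise, the squared residual norm is at most $b\Gamma$, and it falls at rate at least $q\Gamma$ per unit of length. This is the argument of DeVore and Temlyakov \cite{dt}, and it yields $\gamma=q$. Since $q<2$ for every learning rate, it always misses the target.

\subsection{The Length of the Boosting Path}

To do better we use the fact that the best gain bounds the correlation of the residual with \emph{future} trees as well as past ones. The following result is deterministic and is not specific to trees.

\begin{theorem}[Boosting paths are short]\label{thm:path}
Let $\gamma\in[2,3]$ and $q>\varphi(\gamma)$. There are $\delta\in(0,1/4]$ and $C$, depending only on $\gamma$ and $q$, with the following property. In a real inner product space let $y=f+\xi$ have $\|y\|\le1$, let $f_0=0,f_1,\dots,f_K$ be vectors, and put $r_k=y-f_k$. Let $1/\delta\le b_0<\dots<b_K$ have increments at most $1$, and let $\tau,\Gamma_0,\dots,\Gamma_K\ge0$. Suppose that for all $j<K$ and $k\le K$,
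\begin{itemize}
\item[(i)] $|\ip{r_k}f|\le b_0\Gamma_k$ and $|\ip{r_k}{f_{j+1}-f_j}|\le(b_{j+1}-b_j)\Gamma_k$,
\item[(ii)] $\|r_j\|^2-\|r_{j+1}\|^2\ge q\,\Gamma_j(b_{j+1}-b_j)$,
\item[(iii)] $|\ip\xi{f-f_k}|\le\delta\|f-f_k\|^2+\tau$.
\end{itemize}
Then
\[
\sum_{k<K}\Gamma_k\big(b_{k+1}^{\gamma+1}-b_k^{\gamma+1}\big)\le C\big(b_0^\gamma+\tau b_K^\gamma\big).
\]
\end{theorem}

If $\Gamma_k>\lambda$ throughout, the conclusion bounds $b_K$ by a constant times $b_0+(b_0^\gamma/\lambda)^{1/(\gamma+1)}+\tau/\lambda$. This takes the place of the L1 constraint in the lasso.

For noiseless matching pursuit, the idea of improving on \cite{dt} by comparing different iterations is due to Konyagin and Temlyakov \cite{kt} and Sil'nichenko \cite{sil}. The benefit of a small learning rate is shown in \cite{nt,ks}. We compare lengths $s$ and $4s/3$. Optimizing this ratio in the definition of $\varphi$ would give Sil'nichenko's equation, as stated in \cite{ks}.

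What is new is the treatment of noise. The usual approach \cite{buhlmann,luo} regards noisy boosting as an inexact version of noiseless boosting. That requires $\Gamma_k$ to exceed the largest correlation between $\xi$ and a tree, which is about $n^{-1/2}$. Stopping there gives a bound of only $n^{-3/16}$, even with $\gamma=3$. Condition (iii) makes no such comparison. It is the same localized inequality that one uses to analyze least squares, and it lets us follow the run down to $\Gamma_k\approx n^{-8/11}$.

\subsection{Arbitrary Covariate Distributions}

It remains to verify (iii) with $\tau\lesssim(b/n)^{2/3}$ and to pass from training error to L2 error. The second step needs care, since our bound on the supremum of the fit grows with $n$. Lemma \ref{lem:ep} does both without a density assumption. After a quantile transformation, each step function is approximately a sum of polylogarithmically many indicators of dyadic boxes. Whatever the joint law of $X$, only $\lesssim N$ dyadic boxes have probability at least $1/N$. These span a space of low dimension, and the remaining boxes have small variance.

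\subsection{Tuning by Validation}

The threshold in Theorem \ref{thm:rate} does not depend on $M$ or $P$. In practice one would usually choose the number of trees on a validation set instead, and this keeps the rate.

\begin{corollary}\label{cor:val}
In the setting of Theorem \ref{thm:rate}, run $n$ iterations without a threshold and truncate each $f_k$ to $[-1,1]$. Let $\hat f$ be the truncated fit with the smallest squared error on an independent sample of size $\tilde n\ge n/L$. With probability at least $1-C/\log n$, if the run satisfies (A1)--(A4) then $\|\hat f-f\|\lesssim n^{-\gamma/(3\gamma+2)}$.
\end{corollary}

Suppose the outcome regression and the propensity score both lie in $\F(M)$ and are both fit in this way. The product of their errors is then $o_P(n^{-1/2})$, which is the rate condition for cross-fitted doubly robust inference \cite{dml}.

\section{Efficient Plug-in Estimation}

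Inequality \eqref{eq:score} says that boosting solves, to within $o(n^{-1/2})$, the score equation of \emph{every} function of bounded sectional variation. This includes functions outside the span of the trees it selected. Had any such score remained large, some tree would still have had a large gain.

Consider a target $\psi=P\,m(f)$, where
\[
m(g)(x)=\sum_{j=1}^Jw_j(x)\,g(a_j(x))
\]
for known measurable weights $|w_j|\le M$ and known measurable interventions $a_j:[0,1]^p\to[0,1]^p$. We assume:
\begin{itemize}
\item[(B1)] $\|g\circ a_j\|\le M\|g\|$ for each $j$ and every bounded measurable $g$.
\item[(B2)] There is $\alpha\in\F(M)$ with $P\,m(g)=P\alpha g$ for every bounded measurable $g$.
\end{itemize}
The efficient influence function of $\psi$ in the nonparametric model is $D^*=m(f)-\psi+\alpha\xi$ \cite{newey}.

For the average treatment effect, $X=(A,W)$ with $A$ binary and $m(g)=g(1,W)-g(0,W)$. Then $\alpha=A/\pi(W)-(1-A)/(1-\pi(W))$, where $\pi$ is the propensity score. Both assumptions hold for some $M$ if $1/\pi$ and $1/(1-\pi)$ have finite sectional variation.

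\begin{theorem}[Boosting is an efficient plug-in]\label{thm:plugin}
In the setting of Theorem \ref{thm:rate}, assume (B1) and (B2) and let $\psi_n=P_n\,m(f_K)$. With probability at least $1-C/\log n$, every run that satisfies (A1)--(A4) has
\[
|\psi_n-\psi-P_nD^*|\lesssim n^{-t}+n^{-1/2-(t-3\beta)/4}.
\]
Both exponents are below $-1/2$. In each case of Proposition \ref{prop:classes} it follows that $\sqrt n(\psi_n-\psi)\rightsquigarrow\mathcal N(0,\|D^*\|^2)$.
\end{theorem}

Every $t\in(1/2,3/4)$ works, so the threshold needs no fine tuning. With $\gamma=3$ and $t=8/11$, one fit has L2 error $\lesssim n^{-3/11}$ and plug-in remainder $\lesssim n^{-6/11}$. The fit does not depend on the target, so it serves all targets of this form. This is a plug-in property in the sense of Bickel and Ritov \cite{br}.

Confidence intervals need no estimate of $\alpha$ either. Split the data into a fixed number (at least two) of equal parts and compute $\psi_n$ on each. If $\|D^*\|>0$, these estimates are independent and asymptotically normal with a common mean and variance. Student's interval based on them therefore has the nominal asymptotic coverage \cite{im}.

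Deriving efficiency from approximately solved score equations follows the analysis of undersmoothed HAL \cite{undersmooth}. The observation that small residual correlations control plug-in bias also underlies multiaccuracy boosting \cite{kim}. Qiu, Luedtke and Carone \cite{qiu} obtain efficiency by refitting a series estimator on top of an initial learner. For boosting itself, the obstacle is that the fit need not stay in a fixed Donsker class. We use in its place the bound $\|f_K\|_v\,\|f_K-f\|\lesssim n^{-(t-3\beta)/2}$, which tends to zero because $\gamma>2$.

\section{Discussion}

Schuler, Li and van der Laan \cite{ltb} suggested that boosting might limit its own variation norm implicitly. Theorem \ref{thm:path} confirms this in a quantitative form. Our bound on the norm grows with $n$, but slowly enough to give both a rate faster than $n^{-1/4}$ and efficient plug-in estimation. For the algorithms in Proposition \ref{prop:classes}, neither property needs a lasso step.

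The results have limits. Our rate is slower than the $n^{-1/3}$ of HAL, and we do not claim that $3/11$ is the best exponent for boosting. Greedy trees of depth two or more are covered only on runs where (A4) holds with a large enough $\theta$, which CART does not guarantee. Cases (a) and (b) use a ridge parameter proportional to $n$, far above the XGBoost default. Cases (b) and (c) use a number of features that is polylogarithmic in $n$ but exponential in $p$, and the powers of $\log n$ in our bounds also grow with $p$. Finally, the identity behind Theorem \ref{thm:path} is specific to squared error. Binary outcomes are covered under that loss, but logistic boosting would need a further argument.

\begin{thebibliography}{99}\small
\bibitem{ad} C. Aistleitner and J. Dick. Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. \emph{Acta Arith.} 167, 2015.
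\bibitem{balkus} S. V. Balkus and N. S. Hejazi. Quickly approximating a learning algorithm while preserving its statistical rate. arXiv:2612.37967, 2026.
\bibitem{bcdd} A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore. Approximation and learning by greedy algorithms. \emph{Ann. Statist.} 36, 2008.
\bibitem{hal} D. Benkeser and M. van der Laan. The highly adaptive lasso estimator. \emph{Proc. IEEE DSAA}, 2016.
\bibitem{bentley} J. L. Bentley. Multidimensional divide-and-conquer. \emph{Commun. ACM} 23, 1980.
\bibitem{bibaut} A. F. Bibaut and M. van der Laan. Fast rates for empirical risk minimization over c\`adl\`ag functions with bounded sectional variation norm. arXiv:1907.09244, 2019.
\bibitem{br} P. J. Bickel and Y. Ritov. Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.} 31, 2003.
\bibitem{buhlmann} P. B\"uhlmann. Boosting for high-dimensional linear models. \emph{Ann. Statist.} 34, 2006.
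\bibitem{by} P. B\"uhlmann and B. Yu. Boosting with the $L_2$ loss: regression and classification. \emph{J. Amer. Statist. Assoc.} 98, 2003.
\bibitem{xgboost} T. Chen and C. Guestrin. XGBoost: a scalable tree boosting system. \emph{Proc. KDD}, 2016.
\bibitem{dml} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, 2018.
\bibitem{dt} R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. \emph{Adv. Comput. Math.} 5, 1996.
\bibitem{fgs} B. Fang, A. Guntuboyina and B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy--Krause variation. \emph{Ann. Statist.} 49, 2021.
\bibitem{fth} H. Fang, K. Tan and G. Hooker. Statistical inference for gradient boosting regression. arXiv:2509.23127, 2025.
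\bibitem{friedman} J. H. Friedman. Greedy function approximation: a gradient boosting machine. \emph{Ann. Statist.} 29, 2001.
\bibitem{im} R. Ibragimov and U. K. M\"uller. $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28, 2010.
\bibitem{ki} D. Ki and A. Guntuboyina. What functions does XGBoost learn? arXiv:2601.05444, 2026.
\bibitem{kim} M. P. Kim, C. Kern, S. Goldwasser, F. Kreuter and O. Reingold. Universal adaptability: target-independent inference that competes with propensity scoring. \emph{Proc. Natl. Acad. Sci. USA} 119, 2022.
\bibitem{ks} J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.
\bibitem{kt} S. V. Konyagin and V. N. Temlyakov. Rate of convergence of pure greedy algorithm. \emph{East J. Approx.} 5, 1999.
\bibitem{luo} Y. Luo, M. Spindler and J. K\"uck. High-dimensional $L_2$Boosting: rate of convergence. arXiv:1602.08927.
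\bibitem{nt} J. L. Nelson and V. N. Temlyakov. Greedy expansions in Hilbert spaces. \emph{Proc. Steklov Inst. Math.} 280, 2013.
\bibitem{newey} W. K. Newey. The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62, 1994.
\bibitem{qiu} H. Qiu, A. Luedtke and M. Carone. Universal sieve-based strategies for efficient estimation using machine learning tools. \emph{Bernoulli} 27, 2021.
\bibitem{ltb} A. Schuler, Y. Li and M. van der Laan. Lassoed tree boosting. arXiv:2205.10697, 2022.
\bibitem{sil} A. V. Sil'nichenko. Rate of convergence of greedy algorithms. \emph{Math. Notes} 76, 2004.
\bibitem{su} Y. Su, J. Li and Y. Liu. When does $\ell_2$-boosting overfit benignly? High-dimensional risk asymptotics and the $\ell_1$ implicit bias. arXiv:2605.06314, 2026.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
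\bibitem{undersmooth} M. van der Laan, D. Benkeser and W. Cai. Efficient estimation of pathwise differentiable target parameters with the undersmoothed highly adaptive lasso. arXiv:1908.05607, 2019.
\bibitem{zy} T. Zhang and B. Yu. Boosting with early stopping: convergence and consistency. \emph{Ann. Statist.} 33, 2005.
\end{thebibliography}

\appendix

\section{Lemmas}

In the probabilistic arguments we may take $n$ large, since a claim with probability $1-C/\log n$ is vacuous for small $n$. Besides Bernstein's inequality we use the matrix Chernoff bound \cite{tropp}. It states that if $W_1,\dots,W_n$ are independent positive semidefinite $d\times d$ matrices of operator norm at most $R$ with $\sum_iEW_i=I$, then
\[
\Pr\Big\{\lambda_{\min}\Big(\sum_iW_i\Big)\le\frac12\Big\}\le d\,e^{-1/(8R)}.
\]

\begin{lemma}\label{lem:ep}
Let $(X,w)$ have any distribution on $[0,1]^p\times[-1,1]$ and take an IID sample of size $n$. There is $C=C(p)$ such that, with probability at least $1-C/\log n$, for all $B>0$ and $g\in\F(B)$,
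\begin{align}
\|g\|^2&\le8\|g\|_n^2+C(\log n)^{2p+1}B^2/n,\label{eq:norms}\\
|(P_n-P)\,wg|&\le C(\log n)^{p+1}\sqrt{B\big(\|g\|+Bn^{-1/2}\big)/n}.\label{eq:modulus}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Discretization.} Let $Q_j$ be the quantile function of $X_j$. After enlarging the probability space we may write $X_j=Q_j(U_j)$ for each observation, where each $U_j$ is uniform on $(0,1)$. The coordinates of $U$ may be dependent. Put $\Delta=2^{-\lceil\log_2n\rceil}$. In this proof $\ell=1+\lceil\log_2n\rceil$ is the number of dyadic lengths from $\Delta$ to $1$.

The set $\{u\in(0,1):Q_j(u)\ge c_j\}$ is empty or is an interval with right endpoint $1$. Let $u_j$ be the smallest multiple of $\Delta$ strictly above its left endpoint, with $u_j=1$ if it is empty. Define $\phi_c=1(U\in\prod_j[u_j,1))$. There are at most $(2n)^p$ distinct functions $\phi_c$, and
\[
0\le1(c\le X)-\phi_c\le\sum_j1(u_j-\Delta\le U_j<u_j).
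\]
Each of the $p/\Delta$ slabs that can appear on the right has probability $\Delta\le1/n$. By Bernstein's inequality, with probability at least $1-1/n$ each contains at most $C\ell$ observations. For $g\in\F(B)$ as in \eqref{eq:rep}, put $g^\circ=\int\phi_c\,d\mu(c)$. Minkowski's inequality then gives
\begin{equation}\label{eq:round}
(P+P_n)|g-g^\circ|\le\frac{CB\ell}n,\qquad
\|g-g^\circ\|^2\le\frac{pB^2}n,\qquad
\|g-g^\circ\|_n^2\le\frac{CB^2\ell}n.
\end{equation}

A \emph{dyadic box} is a product of intervals $[i2^{-s},(i+1)2^{-s})\subset[0,1)$ with $0\le s<\ell$. There are $\ell^p$ shapes, the boxes of each shape partition $[0,1)^p$, and there are at most $(4n)^p$ boxes in total. Let $\Phi$ be the vector of their indicators evaluated at $U$, so that $|\Phi|_2^2=\ell^p$. By the binary expansion of $1-u_j$, the interval $[u_j,1)$ is a disjoint union of at most $\ell$ dyadic intervals. Hence $\phi_c$ is the indicator of a disjoint union of at most $\ell^p$ dyadic boxes. It follows that $g^\circ=\zeta^\top\Phi$ for some $\zeta$ with $|\zeta|_2\le B\ell^{p/2}$.

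\textbf{Proof of \eqref{eq:norms}.} Let $\kappa=C_0\ell^{p+1}/n$ and $\Sigma=P\Phi\Phi^\top+\kappa I$. The matrices
\[
W_i=n^{-1}\Sigma^{-1/2}(\Phi_i\Phi_i^\top+\kappa I)\Sigma^{-1/2}
\]
have means that sum to $I$ and norms at most $1/(C_0\ell)+1/n$. For large enough $C_0=C_0(p)$, the matrix Chernoff bound shows that with probability at least $1-1/n$,
\[
\|\zeta^\top\Phi\|^2\le2\|\zeta^\top\Phi\|_n^2+\kappa|\zeta|_2^2\qquad\text{for all }\zeta.
\]
Consequently
\[
\|g\|^2\le2\|g^\circ\|^2+2\|g-g^\circ\|^2
\le8\|g\|_n^2+8\|g-g^\circ\|_n^2+2\kappa B^2\ell^p+2\|g-g^\circ\|^2,
\]
and \eqref{eq:round} gives \eqref{eq:norms}.

\textbf{Proof of \eqref{eq:modulus}.} Let $N$ range over the powers of two in $[1,n]$, of which there are at most $\ell$. Let $\Phi_N$ consist of the entries of $\Phi$ whose boxes have probability at least $1/N$. It has at most $N\ell^p$ entries. Define
\[
S_N=\sup\big\{|(P_n-P)\,wu|:\ u\in\operatorname{span}\Phi_N,\ \|u\|\le1\big\}.
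\]
Expanding in an orthonormal basis gives $ES_N^2\le N\ell^p/n$. By Markov's inequality, with probability at least $1-1/\ell$,
\begin{equation}\label{eq:heavy}
S_N^2\le N\ell^{p+2}/n\qquad\text{for all }N.
\end{equation}

For $u\in L^2(P)$ let $\Pi_Nu=\zeta^\top\Phi_N$, where $\zeta$ minimizes $\|u-\zeta^\top\Phi_N\|^2+|\zeta|_2^2/n$. The map $\Pi_N$ is linear. The normal equations give $\|\Pi_Nu\|^2\le P(u\,\Pi_Nu)$, so $\|\Pi_Nu\|\le\|u\|$.

For $u=\phi_c$, one candidate for $\zeta$ keeps the boxes of probability at least $1/N$ in the decomposition of $\phi_c$ and drops the others. Its objective value is at most $\ell^p/N+\ell^p/n\le2\ell^p/N$. The minimizer does at least as well, so it has $|\zeta|_2^2\le2n\ell^p/N$, and
\[
\|\phi_c-\Pi_N\phi_c\|^2\le2\ell^p/N,\qquad
\sup|\phi_c-\Pi_N\phi_c|\le1+\ell^{p/2}|\zeta|_2\le3\ell^p\sqrt{n/N}.
\]
Apply Bernstein's inequality and a union bound over the at most $\ell(2n)^p$ pairs $(N,\phi_c)$. With probability at least $1-1/n$,
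\begin{equation}\label{eq:light}
|(P_n-P)\,w(\phi_c-\Pi_N\phi_c)|\le C\ell^{p+1}/\sqrt{nN}\qquad\text{for all }c,N.
\end{equation}

Now write $g=\Pi_Ng^\circ+\int(\phi_c-\Pi_N\phi_c)\,d\mu(c)+(g-g^\circ)$ and put $\sigma=\|g\|+Bn^{-1/2}$. By \eqref{eq:round} we have $\|\Pi_Ng^\circ\|\le\|g^\circ\|\le C\sigma$. Using \eqref{eq:heavy}, \eqref{eq:light} and \eqref{eq:round} for the three terms in turn,
\[
|(P_n-P)\,wg|\le C\ell^{p+1}\Big(\sigma\sqrt{N/n}+B/\sqrt{nN}\Big).
\]
Since $1/2\le B/\sigma\le\sqrt n$, we can choose $N$ with $B/\sigma\le N\le2B/\sigma$. This gives \eqref{eq:modulus}.
\end{proof}

\begin{corollary}\label{cor:noise}
Fix $\delta>0$. There is $C=C(p,\delta)$ such that the following holds with probability at least $1-C/\log n$, where $\tau(B)=C(\log n)^C(B/n)^{2/3}$. For all $0<B\le n^{1/4}$ and $g\in\F(B)$,
\[
|\ip\xi g|\le\delta\|g\|_n^2+\tau(B),\qquad\|g\|^2\le8\|g\|_n^2+\tau(B).
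\]
\end{corollary}

\begin{proof}
For $B\le n^{1/4}$, both $B^2/n$ and $Bn^{-3/4}$ are at most $(B/n)^{2/3}$. The second claim therefore follows from \eqref{eq:norms}. For the first, take $w=\xi/2$, so that $Pwg=0$. Substituting \eqref{eq:norms} into \eqref{eq:modulus} gives
\[
|\ip\xi g|\lesssim\sqrt{B\|g\|_n/n}+Bn^{-3/4}.
\]
Now use $a\sqrt x\le\delta x^2+\delta^{-1/3}a^{4/3}$ with $x=\|g\|_n$, including the logarithmic factor in $a$.
\end{proof}

\section{Proof of Proposition \ref{prop:classes}}

Condition (A4) holds by definition in case (a). It holds in cases (b) and (c) because a greedy stump compares every split of the training data and the option of not splitting. Condition (A3) is immediate when $\rho>0$.

\paragraph*{Case (a)} A tree of depth at most $D$ has at most $2^D$ leaves, each a box. The set $\{c\le x\}$ is a leaf of a tree of depth at most $p$. This gives (A1) and (A2).

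\paragraph*{Case (b)} The base-$2^\ell$ digits of $z_s$ are $\lfloor R_1/2^{s_1}\rfloor,\dots,\lfloor R_{p-1}/2^{s_{p-1}}\rfloor$ and $R_p$. Each $R_j$ is a nondecreasing, right-continuous function of $x_j$, so restricting every digit to an interval of integers defines a box. For an integer $y\in[0,2^{\ell p})$, divide $\{z_s<y\}$ according to the first digit at which $z_s$ differs from $y$. This gives at most $p$ disjoint boxes. The same holds for $\{z_s\ge y\}$ if we include equality in the last box. This proves (A1).

On the training points, $\{c\le x\}$ is empty or equals $\{R_j\ge u_j\text{ for all }j\}$ for some integers $0\le u_j<2^\ell$. For $j<p$, split $\{u_j,\dots,2^\ell-1\}$ into at most $\ell+1$ disjoint blocks of the form $\{i2^{s_j},\dots,(i+1)2^{s_j}-1\}$. Choosing one block for each $j<p$ determines a vector $s$ and fixes the first $p-1$ digits of $z_s$. Together with $R_p\ge u_p$, this defines a set $\{y\le z_s<y'\}$ with $0\le y<y'\le2^{\ell p}$. So on the training points $1(c\le x)$ is a sum of at most $(\ell+1)^{p-1}$ differences $1(z_s\ge y)-1(z_s\ge y')$. On those points each of these indicators is zero or indicates a leaf of a stump. This proves (A2).

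\paragraph*{Case (c)} Each side of a split on $z_{s,a}$ is a disjoint union of at most $p+1$ boxes in $[0,1]^{p+1}$, which gives (A1). Condition (A2) follows from case (b) and the identity
\[
1(y\le z_s<y')=\sum_{a=0}^2\big\{1(z_{s,a}\ge y)-1(z_{s,a}\ge y')\big\}.
\]
A split on $z_{s,a}$ sends all observations with $X_0\in I_{a+1}$ to one side and all those with $X_0\in I_{a+2}$ to the other. Under the proviso, every leaf therefore has $P_n1_E\ge1/4$, which gives (A3). The probability bound is Hoeffding's inequality.\qed

\section{Proof of Theorem \ref{thm:path}}

We first derive an inequality that links two points on the path. It is linear in the $\Gamma_k$, so we can integrate it against a weight. The weight is chosen to leave no boundary term at the end of the path.

Since $q>\varphi(\gamma)$, we may fix $\delta\in(0,1/4]$ so small that $q'=(1-2\delta)q$ satisfies
\[
\eta:=\frac{q'}\gamma-\frac13-\delta-\Big(\frac34\Big)^{\gamma+1}>0.
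\]

\paragraph*{Comparing two iterations}
Put $d_k=f-f_k$, so that $r_k=\xi+d_k$, and define
\[
e_k=\|r_k\|^2-\|\xi\|^2+2\tau=\|d_k\|^2+2\ip\xi{d_k}+2\tau.
\]
By (ii), $e_k$ is nonincreasing. By (iii), $e_k\ge\|d_k\|^2/2\ge0$, and hence $\ip\xi{d_k}\le2\delta e_k+\tau$. For $j\le k$ we have the identity
\begin{align*}
\ip{r_j}{f_k-f_j}+\ip{r_k}{d_j}
&=\ip{\xi+d_j}{d_j-d_k}+\ip{\xi+d_k}{d_j}\\
&=e_j-2\tau-\ip\xi{d_k}.
\end{align*}
By (i), the two terms on the left are at most $(b_k-b_j)\Gamma_j$ and $b_j\Gamma_k$. Since $e_k\le e_j$, we obtain
\begin{equation}\label{eq:two}
(1-2\delta)e_j\le(b_k-b_j)\Gamma_j+b_j\Gamma_k+3\tau.
\end{equation}

Let $H=b_K$ and define $\Gamma(s)=\Gamma_k$ for $b_k\le s<b_{k+1}$. Take any $s$ with $b_0\le s<3H/4$. Let $j\le k$ be the indices of the intervals that contain $s$ and $4s/3$. Then $b_j\le s$ and $b_k-b_j\le s/3+1\le(1/3+\delta)s$. Also $e_j\ge e_j-e_K\ge q\int_s^H\Gamma(u)\,du$ by (ii). So \eqref{eq:two} implies
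\begin{equation}\label{eq:delay}
q'\int_s^H\Gamma(u)\,du\le s\Big\{\Big(\frac13+\delta\Big)\Gamma(s)+\Gamma\Big(\frac{4s}3\Big)\Big\}+3\tau.
\end{equation}

\paragraph*{Integrating}
Let $S=9H/16$ and define
\[
\omega(s)=\min(s,S)^\gamma\,1(s<3H/4),\qquad
\Omega(u)=\int_0^u\frac{\omega(s)}s\,ds\le\frac{u^\gamma}\gamma.
\]
Multiply \eqref{eq:delay} by $\omega(s)/s$ and integrate over $b_0\le s<3H/4$ (the range may be empty). By Fubini's theorem the left side becomes $q'\int_{b_0}^H\Gamma(u)\{\Omega(u)-\Omega(b_0)\}\,du$. After the substitution $u=4s/3$, the term containing $\Gamma(4s/3)$ is at most $\frac34\int_{b_0}^H\Gamma(u)\,\omega(3u/4)\,du$. Moreover (ii) gives $q'\int_{b_0}^H\Gamma(u)\,du\le\|y\|^2\le1$. Rearranging,
\begin{equation}\label{eq:integrated}
\int_{b_0}^H\Gamma(u)\Upsilon(u)\,du\le\Omega(b_0)+3\tau\,\Omega(H)\le\frac{b_0^\gamma+3\tau H^\gamma}\gamma,
\end{equation}
where
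\[
\Upsilon(u)=q'\,\Omega(u)-\Big(\frac13+\delta\Big)\omega(u)-\frac34\,\omega\Big(\frac{3u}4\Big).
\]

\paragraph*{The weight is positive}
We claim that $\Upsilon(u)\ge\eta\min(u,S)^\gamma$ for $0<u<H$. For $u\le S$ this holds with equality.

For $S<u<3H/4$, write $u=Se^x$ with $0<x<\log(4/3)$. Then
\[
\Upsilon(u)/S^\gamma=\eta+\chi(x),\qquad\chi(x)=q'x-(3/4)^{\gamma+1}(e^{\gamma x}-1).
\]
The function $\chi$ is concave and $\chi(0)=0$, so it suffices to check that $\chi(\log(4/3))\ge0$. Put $z=(3/4)^\gamma\ge27/64$. We have $q'>\varphi(\gamma)=\frac34\gamma(\frac49+z)$ and $\log(1/z)\ge2(1-z)/(1+z)$. Therefore
\[
\chi\Big(\log\frac43\Big)\ge\frac34\Big\{\Big(\frac49+z\Big)\log\frac1z-(1-z)\Big\}
\ge\frac34\,(1-z)\,\frac{z-1/9}{1+z}\ge0.
\]

For $3H/4\le u<H$ we have $\omega(u)=0$, $\omega(3u/4)=S^\gamma$ and $\Omega(u)=S^\gamma\{1/\gamma+\log(4/3)\}$. Hence $\Upsilon(u)/S^\gamma=\eta+\chi(\log(4/3))+1/3+\delta\ge\eta$. This proves the claim.

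Since $\min(u,S)\ge9u/16$ for $u<H$, inequality \eqref{eq:integrated} gives $\int_{b_0}^H\Gamma(u)u^\gamma\,du\le C(b_0^\gamma+\tau H^\gamma)$. This integral is the sum in the theorem divided by $\gamma+1$.\qed

\section{Proof of Theorem \ref{thm:rate}}

Take $\delta$ from Theorem \ref{thm:path} and work on the event of Corollary \ref{cor:noise}. That event does not depend on the run, and the rest of the argument is deterministic. Write $G_k=G(r_k,T_k)$ and $\Gamma_k=\max_{T\in\T}G(r_k,T)^{1/2}$. By (A4) and the stopping rule, $\Gamma_k>\lambda$ for $k<K$ and $\Gamma_K\le\lambda/\sqrt\theta$.

\paragraph*{One tree}
By \eqref{eq:gain}, the leaf values of $h_j$ satisfy
\[
\ip{r_j}{h_j}=\sum_{E\in T_j}v_E^2\,(P_n1_E+\rho)=G_j.
\]
This has three consequences:
\begin{equation}\label{eq:tree}
\|h_j\|_n^2\le\frac{G_j}{1+\rho},\qquad
\|h_j\|_v\le2^pL^{3/2}G_j^{1/2},\qquad
|\ip{r_k}{h_j}|\le G_j^{1/2}\,\Gamma_k\ \text{ for all }k.
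\end{equation}
The first holds because $P_n1_E\le1$. For the second, (A3) gives $v_E^2\le LG_j$, and by (A1) at most $L$ boxes are involved. The third is the Cauchy--Schwarz inequality $|\ip{r_k}{h_j}|\le G_j^{1/2}G(r_k,T_j)^{1/2}$.

By the first bound and (A4),
\begin{equation}\label{eq:descent}
\|r_j\|_n^2-\|r_{j+1}\|_n^2=2\epsilon G_j-\epsilon^2\|h_j\|_n^2
\ge\Big(2-\frac\epsilon{1+\rho}\Big)\epsilon G_j\ge q\,\Gamma_j\,\epsilon G_j^{1/2}.
\end{equation}
In particular each iteration before $K$ lowers the training loss by at least $\epsilon\lambda^2$, so $K$ is finite. By Cauchy--Schwarz we also have $G_j\le\|r_j\|_n^2\le\|Y\|_n^2\le1$.

\paragraph*{Score equations}
Every leaf $E$ of a tree in $\T$ has $|\ip{r_k}{1_E}|\le\sqrt{1+\rho}\,\Gamma_k$. By (A2) and \eqref{eq:rep},
\begin{equation}\label{eq:dual}
|\ip{r_k}g|\le\Lambda\|g\|_v\Gamma_k,\qquad\text{where }\Lambda=\sqrt{1+\rho}\,L(\log n)^L.
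\end{equation}
Taking $k=K$ proves \eqref{eq:score}.

\paragraph*{Length of the path}
Put $b_0=1/\delta+M+\Lambda M\lesssim1$ and $b_{j+1}=b_j+\epsilon G_j^{1/2}$ for $j<K$. The increments lie in $(\epsilon\lambda,1]$. We apply Theorem \ref{thm:path} in the empirical inner product. Condition (i) follows from \eqref{eq:dual} and \eqref{eq:tree}, and condition (ii) is \eqref{eq:descent}. By \eqref{eq:tree},
\[
\|f-f_k\|_v\le C_1b_k,\qquad C_1=2^pL^{3/2}.
\]

Consider any $k\le K$ with $C_1b_k\le n^{1/4}$. By Corollary \ref{cor:noise}, condition (iii) holds for $f_0,\dots,f_k$ with $\tau=\tau(C_1b_k)$. Theorem \ref{thm:path}, applied to the first $k$ iterations, gives
\[
\lambda\,b_k^{\gamma+1}\le\lambda\,b_0^{\gamma+1}+C\big(b_0^\gamma+\tau(C_1b_k)\,b_k^\gamma\big)
\lesssim1+(b_k/n)^{2/3}\,b_k^\gamma.
\]
According to which of the last two terms is larger, either $b_k\lesssim\lambda^{-1/(\gamma+1)}$ or $b_k\lesssim n^{-2}\lambda^{-3}$. In both cases $b_k\lesssim n^\beta$, with constants that do not depend on $k$.

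Now $\beta<t/3<1/4$ and $b_{k+1}\le b_k+1$. For large $n$, the restriction $C_1b_k\le n^{1/4}$ therefore holds at $k=0$ and passes from each $k<K$ to $k+1$. By induction it holds at $K$, and $b_K\lesssim n^\beta$. This gives $\|f_K\|_v\le M+C_1b_K\lesssim n^\beta$ and $K\le b_K/(\epsilon\lambda)\lesssim n^{t+\beta}$.

\paragraph*{Error at the stopping time}
Let $d=f-f_K$. By condition (i) and Corollary \ref{cor:noise},
\[
\|d\|_n^2=\ip{r_K}d-\ip\xi d\le b_K\Gamma_K+\delta\|d\|_n^2+\tau(C_1b_K).
\]
Here $\delta\le1/4$ and $b_K\Gamma_K\lesssim n^{\beta-t}$. Also $\tau(C_1b_K)\lesssim n^{2(\beta-1)/3}\le n^{\beta-t}$, because $\beta\ge3t-2$. Hence $\|d\|_n^2\lesssim n^{\beta-t}$, and the second part of Corollary \ref{cor:noise} gives $\|d\|^2\lesssim n^{\beta-t}$.

Finally, $t=2(\gamma+1)/(3\gamma+2)$ lies in $(1/2,3/4)$ because $\gamma>2$. For this $t$ we have $\beta=2/(3\gamma+2)$ and $(t-\beta)/2=\gamma/(3\gamma+2)$.\qed

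\section{Proofs of Corollary \ref{cor:val} and Theorem \ref{thm:plugin}}

\begin{proof}[Proof of Corollary \ref{cor:val}]
Condition on the training run and let $\bar f_k$ be the truncated fits. The excess loss $(Y-\bar f_k)^2-(Y-f)^2$ is at most $4|\bar f_k-f|\le8$ in absolute value. Its mean is $\|\bar f_k-f\|^2$, and its second moment is at most $16$ times its mean. Apply Bernstein's inequality and a union bound over $k\le n$. With probability at least $1-1/n$, each validation average of the excess loss is within $\frac12\|\bar f_k-f\|^2+C\log n/\tilde n$ of its mean. On that event,
\[
\|\hat f-f\|^2\le3\min_{k\le n}\|\bar f_k-f\|^2+C\log n/\tilde n.
\]
Now apply Theorem \ref{thm:rate} with $t=2(\gamma+1)/(3\gamma+2)$. Its bound on the number of iterations holds at every point before the gain first falls to $\lambda^2$. Since $t+\beta<1$, that happens at some $K\le n$ when $n$ is large. Truncation does not increase the error of $f_K$, because $|f(X)|\le1$ almost surely.
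\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plugin}]
Let $d=f-f_K$. Using $P\,m(d)=P\alpha d$ and $r_K=\xi+d$,
\[
\psi_n-\psi=P_nD^*-\ip{r_K}\alpha-(P_n-P)\{m(d)-\alpha d\}.
\]
The second term is $\lesssim n^{-t}$ in absolute value, by \eqref{eq:score} and (B2).

For the third term, apply Lemma \ref{lem:ep} to the $J+1$ pairs $(X,\alpha(X)/M)$ and $(a_j(X),w_j(X)/M)$. The lemma holds simultaneously for all $g$, so we may take $g=d$. By Theorem \ref{thm:rate}, $d\in\F(B)$ for some $B\lesssim n^\beta$. By the same theorem and (B1), $\|d\|$ and each $\|d\circ a_j\|$ are $\lesssim n^{(\beta-t)/2}$. The same bound holds for $Bn^{-1/2}$, because $t+\beta<1$. So \eqref{eq:modulus} gives
\[
|(P_n-P)\{m(d)-\alpha d\}|\lesssim\sqrt{n^\beta\,n^{(\beta-t)/2}/n}=n^{-1/2-(t-3\beta)/4}.
\]
Since $t>1/2$ and $3\beta<t$, both remainders are $o(n^{-1/2})$ even with their logarithmic factors. The function $D^*$ is bounded and has mean zero, so the central limit theorem completes the proof.
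\end{proof}

\end{document}
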